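\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\begin{center}
{\LARGE Central limit theorem for the variable bandwidth kernel density estimator under necessary and sufficient bandwidth conditions}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}
\bigskip\textbf{Abstract}
\end{center}

We consider the plug-in variable bandwidth kernel density estimator on $\R^d$ with pilot bandwidth $h_1\to0$, main bandwidth $h_2\to0$, and a pilot kernel that is positive at the origin. At any point where the density is positive and continuous, the estimator is asymptotically normal if and only if $N=nh_2^d\min(1,nh_1^d)^{d/2}\to\infty$. We prove a Berry--Esseen bound of order $N^{-1/2}$, uniform in both bandwidths, show that this order is attained, and find the limiting variance in every regime. For smooth densities and $h_2$ proportional to $n^{-1/(8+d)}$, we show that for the usual kernels the limit law of Nakarmi and Sang holds throughout their class exactly when $h_1/h_2\to0$ and $nh_1^dh_2^2\to\infty$. With a uniform pilot kernel the second condition can be relaxed to $nh_1^d/\log n\to\infty$.

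\section{Introduction}

Let $X_1,X_2,\dots$ be i.i.d.\ random vectors in $\R^d$ with density $f$. Given a symmetric probability kernel $G$ and a bandwidth $h_1=h_{1,n}$, the classical estimator
\begin{equation}\label{pilot}
\tilde f(x)=\frac1{nh_1^d}\sum_{i=1}^nG\left(\frac{x-X_i}{h_1}\right)
\end{equation}
has in general a bias of order $h_1^2$, however smooth $f$ may be. Abramson \cite{Abramson} found that a non-negative kernel gives a bias of fourth order if the bandwidth attached to $X_i$ is proportional to $f^{-1/2}(X_i)$. Terrell and Scott \cite{TS} and Hall, Hu and Marron \cite{HHM} showed that remote observations can destroy this gain. McKay \cite{McKay} (see also Jones, McKay and Hu \cite{JMH}) avoided the problem by replacing the square root with the clipped version
\[
\alpha(y)=c\,p^{1/2}(y/c^2),
\]
where $c>0$ and $p$ is a smooth function with $p\ge1$ and $p(s)=s$ for $s\ge t_0$. The ideal estimator uses a kernel $K$ and the bandwidth $h_2/\alpha(f(X_i))$ at $X_i$, where $h_2=h_{2,n}$. Substituting the pilot (\ref{pilot}) for the unknown $f$ gives the true estimator
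\begin{equation}\label{true}
\hat f(t)=\frac1{nh_2^d}\sum_{i=1}^n\alpha^d(\tilde f(X_i))\,K\left(\frac{t-X_i}{h_2}\,\alpha(\tilde f(X_i))\right).
\end{equation}

Following Hall and Marron \cite{HM}, true estimators have been analyzed by expanding them around the ideal ones. In this way Gin\'e and Sang \cite{GS10,GS13} obtained optimal uniform rates. Van Lieshout \cite{vL} gave bias and variance expansions for the analogous intensity estimators. The closest result to ours, and the most general central limit theorem for (\ref{true}) that we know of, is Theorem 5.1 of Nakarmi and Sang \cite{NS}. They take $G=K$, a density in the class $\mathcal P_4$ of densities with bounded and uniformly continuous derivatives up to order four, a point with $f(t)>t_0c^2$, the bandwidth $h_2=c_2n^{-1/(8+d)}$, and a pilot bandwidth such that
\begin{equation}\label{NScond}
h_1/h_2\to0,\qquad nh_1^dh_2^4/\log(1/h_1)\to\infty .
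\end{equation}
They prove that
\begin{equation}\label{NSlimit}
\sqrt{nh_2^d}\,[\hat f(t)-f(t)]\xrightarrow{D}\mathcal N\big(c_2^{(d+8)/2}b_0,\ \sigma_t^2(0)\big),
\end{equation}
together with the version centered at $\E\hat f(t)$. The constants $b_0$ and $\sigma_t^2(0)$ are given in (\ref{b}) and (\ref{sigma}) below. Condition (\ref{NScond}) makes the squared uniform error of the pilot negligible. It excludes the simple choice $h_1=h_2$, and it excludes noisy pilots.

In this paper we let both bandwidths tend to zero at arbitrary rates. The results are the following.

\begin{enumerate}
\item Let $G(0)>0$, and assume only that $f$ is positive and continuous at $t$. Then $\hat f(t)$ is asymptotically normal, under some centering and scaling, if and only if
\begin{equation}\label{N}
N:=nh_2^d\min(1,nh_1^d)^{d/2}\to\infty .
\end{equation}
The pilot need not be consistent. The Kolmogorov distance to the normal law is at most $CN^{-1/2}$, uniformly in both bandwidths, and this order cannot be improved (Theorem \ref{main}). The limiting variance is determined by the limits of $nh_1^d$ and $h_1/h_2$, and we compute it in all cases (Proposition \ref{var}).

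\item The noise of the pilot adds a bias of order $h_2^2/(nh_1^d)$, whereas the bound used in \cite{NS} is of order $\log(1/h_1)/(nh_1^d)$. We find the exact coefficient (Proposition \ref{bias}). As a result, when $0<G(0)\ne\int G^2$, the limit (\ref{NSlimit}) holds throughout $\mathcal P_4$ if and only if
\begin{equation}\label{sharp}
h_1/h_2\to0,\qquad nh_1^dh_2^2\to\infty
\end{equation}
(Theorem \ref{range}).

\item If $G$ is uniform on a ball, this part of the bias is exponentially small in $nh_1^d$. Then (\ref{NSlimit}) holds as soon as $h_1/h_2\to0$ and $nh_1^d/\log n\to\infty$ (Theorem \ref{centered}).
\end{enumerate}

We do not compare (\ref{true}) with the ideal estimator. We study how it changes when one or two observations are added, as is done for geometric functionals in \cite{LRP,LRSY}. The normal approximation inequality that we apply comes from Chatterjee \cite{Chatterjee}, Lachi\`eze-Rey and Peccati \cite{LRP} and Shao and Zhang \cite{SZ19,SZ25}. For the bias, we differentiate the law of the pilot with respect to the location and integrate by parts along rays. Inconsistent pilots have appeared before, in a different local smoothing problem, in Hall \cite{Hall}.

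Section \ref{prelim} contains the assumptions and the basic decomposition. The bias is treated in Section \ref{BIAS} and the variance in Section \ref{VAR}. Section \ref{CLT} contains the central limit theorems, and Section \ref{choice} draws some conclusions about the pilot bandwidth.

\section{Preliminary decomposition}\label{prelim}

We write $B(x,r)$ for a closed Euclidean ball. The point $t$ is fixed, and the following assumptions hold throughout.

\begin{itemize}
\item[(A1)] $K$ and $G$ are bounded radial probability densities that vanish outside $B(0,R)$, and $K$ has a Lipschitz gradient.
\item[(A2)] $p$ is five times continuously differentiable on $[0,\infty)$, $p\ge1$, and $p(s)=s$ for $s\ge t_0$.
\item[(A3)] $f$ is continuous at $t$, and $\theta:=f(t)>0$.
\item[(A4)] The bandwidths are deterministic and tend to zero. If $G(0)=0$, we also require $nh_1^d\ge1$.
\end{itemize}

For large $n$ these assumptions follow from those of \cite{NS}. The kernel $G$ is a Borel function defined at every point. The value $G(0)$ is the weight of an observation in its own pilot, and redefining it as $0$ gives the leave-one-out pilot. By (A2), $c\le\alpha(y)\le C(1+y)^{1/2}$, the first five derivatives of $\alpha$ are bounded, and $\alpha(y)=\sqrt y$ for $y\ge t_0c^2$.

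Constants $C$ never depend on $n$, $h_1$ or $h_2$. The bandwidths are taken so small that $f\le2\theta$ on all the shrinking balls that occur. The variables $X,X'$ are independent with density $f$. Put
\[
m=nh_1^d,\qquad \Psi(z,y)=\alpha^d(y)K(\alpha(y)z),\qquad L(z)=dK(z)+z\cdot\nabla K(z).
\]
Then
\begin{equation}\label{Psi}
\int\Psi(z,y)\,dz=1,\qquad \partial_y\Psi(z,y)=\alpha'(y)\alpha^{d-1}(y)L(\alpha(y)z),\qquad\int L=0 .
\end{equation}
For $1\le k\le5$ define
\[
Y_k(x)=\frac1m\Big[G(0)+\sum_{j=1}^{n-k}G\Big(\frac{x-X_j}{h_1}\Big)\Big].
\]
Given $X_i=x$, the variable $\tilde f(X_i)$ is distributed as $Y_1(x)$. If $m\to\infty$ and $x_n\to t$, Rosenthal's inequality gives, for every $q<\infty$,
\begin{equation}\label{Ycons}
\|Y_k(x_n)-\E Y_k(x_n)\|_q=O(m^{-1/2}),\qquad \|Y_k(x_n)-\theta\|_q\to0 .
\end{equation}

When $m$ is small we have $\tilde f(X_i)\ge G(0)/m$, so the bandwidths in (\ref{true}) are at most of order $h_2\sqrt m$. To treat all values of $m$ together, set
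\[
M=\max(1,m),\qquad\rho=\min(1,m)^{1/2},\qquad\ell=\rho h_2,\qquad a(y)=\rho\,\alpha(y/\rho^2).
\]
Thus $m=M\rho^2$ and $N=n\ell^d$. For a finite family $\X$ of points, let
\begin{align*}
\psi(x,y)&=a^d(y)K\Big(a(y)\frac{t-x}\ell\Big)=\rho^d\,\Psi\Big(\frac{t-x}{h_2},\frac y{\rho^2}\Big),\\
y(x;\X)&=\frac1M\Big[G(0)+\sum_{w\in\X}G\Big(\frac{x-w}{h_1}\Big)\Big],\qquad
S(\X)=\sum_{w\in\X}\psi\big(w,y(w;\X-w)\big).
\end{align*}
Here $\X\pm w$ is $\X$ with one copy of $w$ added or removed. With $\X_n=(X_1,\dots,X_n)$ and $S=S(\X_n)$, we have the identity
\[
\hat f(t)=S/N .
\]

Only values $y\ge G(0)/M$ occur. On this range,
\[
a_0\le a(y)\le C(1+y)^{1/2},\qquad |a'(y)|+|a''(y)|\le C,
\]
with a constant $a_0>0$. Indeed, if $m\ge1$ then $a=\alpha$. If $m<1$ then $y\ge G(0)>0$. In that case either $\rho^2t_0c^2\le G(0)$ and $a(y)=\sqrt y$, or $\rho$ is bounded below. Define
\[
B=B(t,R\ell/a_0),\qquad B^+=B(t,R\ell/a_0+Rh_1).
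\]
Since $L$ is Lipschitz, $\partial_y\psi$ is locally Lipschitz in $y$, and
\begin{equation}\label{psibd}
|\partial_y^j\psi(x,y)|\le C(1+y)^d\,\one_B(x),\qquad j=0,1,2,
\end{equation}
for $y\ge G(0)/M$ (almost every such $y$ when $j=2$).

Let $S_x(\X)=S(\X+x)-S(\X)$ and $S_{x,x'}(\X)=S_x(\X+x')-S_x(\X)$. Write $g_{wx}=M^{-1}G((w-x)/h_1)$. Write also $y_x=y(x;\X)$ for an added point $x$, and $y_w=y(w;\X-w)$ for $w\in\X$. Then
\begin{align}
S_x(\X)&=\psi(x,y_x)+\sum_{w\in\X}\big[\psi(w,y_w+g_{wx})-\psi(w,y_w)\big],\label{first}\\
S_{x,x'}(\X)&=\big[\psi(x,y_x+g_{xx'})-\psi(x,y_x)\big]+\big[\psi(x',y_{x'}+g_{xx'})-\psi(x',y_{x'})\big]\notag\\
&\quad+\sum_{w\in\X}\big[\psi(w,y_w+g_{wx}+g_{wx'})-\psi(w,y_w+g_{wx})\notag\\
&\hspace{4cm}-\psi(w,y_w+g_{wx'})+\psi(w,y_w)\big].\label{second}
\end{align}
With $\eta=\min(1,N/M)$, these differences are controlled by
\begin{align*}
e_1(x)&=\one_B(x)+\eta\one_{B^+}(x),\\
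e_2(x,x')&=M^{-1}\big(e_1(x)+e_1(x')\big)\,\one\{x,x'\in B^+,\ \|x-x'\|\le2Rh_1\}.
\end{align*}

\begin{lemma}\label{env}
Let $N\ge1$. Suppose that $\X$ consists of at most $n$ independent points with density $f$ and at most two deterministic points. Then, for all $x,x'$,
\begin{equation}\label{env1}
\|S_x(\X)\|_4\le Ce_1(x),\qquad\|S_{x,x'}(\X)\|_4\le Ce_2(x,x').
\end{equation}
Moreover $e_1\le2$, and
\begin{equation}\label{env2}
n\E e_1(X)\le CN,\qquad n\E e_2(X,x)\le Ce_1(x),\qquad n^2\E e_2^2(X,X')\le CNm/M^2 .
\end{equation}
\end{lemma}

\begin{proof}
Points outside $B^+$ do not affect $S$, so we may assume that $x,x'\in B^+$. Let
\[
Z_x=1+M^{-1}\#\big(\X\cap B(x,2Rh_1)\big),\qquad J_x=\#\big(\X\cap B\cap B(x,Rh_1)\big).
\]
A binomial variable with mean $\mu$ has $L^q$ norm at most $C_q(1+\mu)$. Hence $\|Z_x\|_q\le C_q$ and $\|J_x\|_q\le C_q(1+\min(m,N))\le 2C_qM\eta$. In each non-zero term of (\ref{first}) or (\ref{second}), the second argument of $\psi$ is at most $CZ_x$ or $CZ_{x'}$. By (\ref{psibd}),
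\begin{align*}
|S_x(\X)|&\le CZ_x^d\big[\one_B(x)+J_x/M\big],\\
|S_{x,x'}(\X)|&\le C(Z_x+Z_{x'})^dM^{-1}\big[\one_B(x)+\one_B(x')+J_x/M\big]\one\{\|x-x'\|\le2Rh_1\}.
\end{align*}
H\"older's inequality now gives (\ref{env1}).

Next, $n\PP(X\in B)\le CN$, $n\PP(X\in B^+)\le C(N+m)$ and $\eta m\le N$. This proves the first bound in (\ref{env2}). For $x\in B^+$,
\[
n\E e_2(X,x)\le CM^{-1}\big[\min(m,N)+\eta m+me_1(x)\big]\le Ce_1(x).
\]
Finally, by symmetry,
\[
n^2\E e_2^2(X,X')\le4n^2M^{-2}\,\E\big[e_1^2(X)\one\{\|X-X'\|\le2Rh_1\}\big]\le CNm/M^2 .
\]
\end{proof}

\section{Bias}\label{BIAS}

In this section $f$ is four times continuously differentiable on a neighborhood of a closed ball $\mathcal U$ centered at $t$. For a multi-index $v$, let $D_v$ be the corresponding partial derivative and let $\tau_v=\int u^vK(u)\,du$. The Laplacian is denoted by $\Delta$. Put
\[
\tau_K=\int u_1^2K(u)\,du,\quad\tau_G=\int u_1^2G(u)\,du,\quad\mu_K=\int K^2,\quad\mu_G=\int G^2 .
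\]
Let $C_b^k$ be the space of functions on $[0,\infty)$ with bounded continuous derivatives of orders $0,\dots,k$, with the usual norm. Define
\[
Q_\phi(x)=\E\phi(Y_1(x)).
\]
The pilot may be very rough as a function of $x$. The next lemma shows that its law is nevertheless as smooth as $f$, uniformly in $m$.

\begin{lemma}\label{smooth}
{\rm(i)} If $\phi\in C_b^4$ and $|v|\le4$, then $|D_vQ_\phi|\le C\|\phi\|_{C_b^4}$ on $\mathcal U$. If also $m\to\infty$ and $x_n\to t$, then $D_vQ_\phi(x_n)\to D_v(\phi\circ f)(t)$.

{\rm(ii)} Let $\phi\in C_b^5$, $|v|\le2$ and $m\to\infty$. With $\chi(y)=G(0)\phi'(y)+\frac12\mu_Gy\phi''(y)$,
\[
D_vQ_\phi(t)=D_v\Big[\phi(f)+\frac{\tau_Gh_1^2}2\phi'(f)\Delta f+\frac{\chi(f)}m\Big](t)+o\Big(h_1^2+\frac1m\Big).
\]
\end{lemma}

\begin{proof}
Let $\delta_y$ be the unit mass at $y$. The law of $m^{-1}G((x-X)/h_1)$ is
\[
\nu_x=\delta_0+h_1^d\int_{B(0,R)}(\delta_{G(s)/m}-\delta_0)f(x-h_1s)\,ds .
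\]
The map $x\mapsto\nu_x$ is of class $C^4$ with values in the commutative Banach algebra of finite signed measures, under convolution and the total variation norm. The same is therefore true of the law $\delta_{G(0)/m}*\nu_x^{*(n-1)}$ of $Y_1(x)$.

Let $U_i$ have density $G$ and let $r_i$ be uniform on $[0,1]$, all independent of each other and of the sample. Since $h_1^d/m=1/n$, for $v\ne0$ we have
\[
\int\phi(y+w)\,D_v\nu_x(dw)=\frac1n\,\E\Big[\phi'\Big(y+\frac{r_1G(U_1)}m\Big)D_vf(x-h_1U_1)\Big].
\]
Recall the chain rule $D_v(\phi\circ f)=\sum\phi^{(k)}(f)\prod_{i\le k}D_{v^i}f$. The sum runs over the partitions of the $|v|$ differentiations into non-empty groups $v^1,\dots,v^k$, with $k=0$ when $v=0$. The same rule applied to the convolution power gives
\begin{equation}\label{faa}
D_vQ_\phi(x)=\sum c_{n,k}\,\E\Big[\phi^{(k)}\Big(Y_{k+1}(x)+\frac1m\sum_{i\le k}r_iG(U_i)\Big)\prod_{i\le k}D_{v^i}f(x-h_1U_i)\Big],
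\end{equation}
where $c_{n,k}=\prod_{i=1}^k(1-i/n)$. Part (i) follows from (\ref{faa}) and (\ref{Ycons}).

For (ii), put $\epsilon_n=h_1^2+1/m$ and note that $1/n=o(1/m)$. We have
\[
\E Y_{k+1}(t)=\theta+\frac{\tau_Gh_1^2}2\Delta f(t)+\frac{G(0)}m+o(\epsilon_n),\qquad\Var Y_{k+1}(t)=\frac{\mu_G\theta}m+o(\epsilon_n),
\]
and $\E|Y_{k+1}(t)-\theta|^3=o(\epsilon_n)$. Also $\E r_iG(U_i)=\mu_G/2$. The functions $f_i=D_{v^i}f$ are of class $C^2$, so
\[
\E f_i(t-h_1U_i)=f_i(t)+\tfrac12\tau_Gh_1^2\Delta f_i(t)+o(h_1^2).
\]
Expand $\phi^{(k)}$, $k\le2$, to second order at $\theta$. Up to $o(\epsilon_n)$, a term of (\ref{faa}) is the value at $t$ of
\begin{align*}
&\phi^{(k)}(f)\prod_if_i+\frac{\tau_Gh_1^2}2\Big[\phi^{(k+1)}(f)\Delta f\prod_if_i+\phi^{(k)}(f)\sum_i\Delta f_i\prod_{j\ne i}f_j\Big]\\
&\qquad+\frac1m\Big[\Big(G(0)+\frac{k\mu_G}2\Big)\phi^{(k+1)}(f)+\frac{\mu_G}2f\phi^{(k+2)}(f)\Big]\prod_if_i .
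\end{align*}
The last bracket equals $\chi^{(k)}(f)$. Summing over partitions and using the chain rule again gives (ii).
\end{proof}

The coefficients of the bias are
\begin{equation}\label{b}
\begin{gathered}
b_0=\sum_{|v|=4}\frac{\tau_v}{v!}D_v\Big(\frac1f\Big)(t),\qquad
b_1=-\frac{\tau_K\tau_G}4\,\Delta\Big(\frac{\Delta f}f\Big)(t),\\
b_2=\frac{\tau_K}2\big(\mu_G-G(0)\big)\,\Delta\Big(\frac1f\Big)(t).
\end{gathered}
\end{equation}
The first is the coefficient of the ideal estimator \cite{McKay,GS13}.

\begin{proposition}\label{bias}
{\rm(i)} Whatever the behavior of $m$,
\[
\E\hat f(t)-f(t)=\frac{\tau_K}2h_2^2\,\Delta(fQ_{\alpha^{-2}})(t)+O(h_2^4).
\]

{\rm(ii)} If $f(t)>t_0c^2$ and $m\to\infty$, then
\[
\E\hat f(t)-f(t)=b_0h_2^4+b_1h_1^2h_2^2+b_2\frac{h_2^2}m+o\Big(h_2^4+h_1^2h_2^2+\frac{h_2^2}m\Big).
\]

{\rm(iii)} If in addition $G$ is the normalized indicator of a ball centered at $0$, then $b_2=0$ and, for some $\gamma>0$,
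\[
\E\hat f(t)-f(t)=b_0h_2^4+b_1h_1^2h_2^2+o(h_2^4+h_1^2h_2^2)+O(h_2^2e^{-\gamma m}).
\]
\end{proposition}

\begin{proof}
Write $h=h_2$. Let $d\omega$ be the surface measure on the unit sphere (counting measure if $d=1$). For $r\ge0$ put $K_0(r)=r^{d-1}K(r\omega)$, which does not depend on $\omega$, and $K_{j+1}(r)=\int_r^\infty K_j$. Then $K_j$ is of class $C^j$ and vanishes on $[R,\infty)$, and $K_{j+1}(0)=\int_0^\infty r^jK_0(r)\,dr/j!$.

For small $|r|$ define a measure $\Lambda_r$ by
\[
\Lambda_r[\phi]=\int(fQ_\phi)(t+r\omega)\,d\omega .
\]
For fixed $n$, these measures are supported in a common compact interval. By the proof of Lemma \ref{smooth}, $r\mapsto\Lambda_r$ is of class $C^4$ in total variation norm. It is also even. Denote its derivatives by $\Lambda_r^{(j)}$, and let
\[
\phi_{j,r}(y)=\big(h/\alpha(y)\big)^{j-1}K_j\big(r\alpha(y)/h\big).
\]
Then $\partial_r\phi_{j+1,r}=-\phi_{j,r}$, and $\phi_{j,r}=0$ for $r\ge Rh/c$. In polar coordinates,
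\[
\E\hat f(t)=h^{-d}\int f(x)\,\E\Psi\Big(\frac{t-x}h,Y_1(x)\Big)dx=\int_0^{Rh/c}\Lambda_r[\phi_{0,r}]\,dr .
\]
Four integrations by parts give
\begin{equation}\label{rays}
\E\hat f(t)=\sum_{j=0}^3h^jK_{j+1}(0)\,\Lambda_0^{(j)}[\alpha^{-j}]+h^4\int_0^{R/c}\Lambda^{(4)}_{hs}[\varphi_s]\,ds,
\end{equation}
where $\varphi_s=\alpha^{-3}K_4(s\alpha)$. The terms $j=1,3$ vanish, and the term $j=0$ is $f(t)$. The term $j=2$ is
\[
\frac{h^2}2\int K(u)\,(u\cdot\nabla)^2(fQ_{\alpha^{-2}})(t)\,du=\frac{\tau_K}2h^2\Delta(fQ_{\alpha^{-2}})(t).
\]
The functions $\varphi_s$, $0\le s\le R/c$, form a bounded subset of $C_b^4$. So Lemma \ref{smooth}(i) proves part (i).

Now let $m\to\infty$ and $f(t)>t_0c^2$, so that $\alpha^2(f)=f$ near $t$. Note that $\int_0^{R/c}\varphi_s\,ds=K_5(0)\alpha^{-4}$. By Lemma \ref{smooth}(i) and dominated convergence, the last integral in (\ref{rays}) tends to
\[
K_5(0)\int(\omega\cdot\nabla)^4\big[f\alpha^{-4}(f)\big](t)\,d\omega=\frac1{24}\int K(u)(u\cdot\nabla)^4(1/f)(t)\,du=b_0 .
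\]
Apply Lemma \ref{smooth}(ii) to $\phi=\alpha^{-2}$, which equals $1/y$ near $\theta$. This gives
\[
\Delta(fQ_{\alpha^{-2}})(t)=\Delta\Big[1-\frac{\tau_Gh_1^2}2\frac{\Delta f}f+\frac{\mu_G-G(0)}{mf}\Big](t)+o\Big(h_1^2+\frac1m\Big),
\]
and (ii) follows.

For (iii), let $V$ be the volume of the ball, so that $G(0)=\mu_G=1/V$. Put $\bar f(x)=\E f(x-h_1U_1)$ and $q(x)=Vh_1^d\bar f(x)$. Then $Y_1(x)=(1+J)/(mV)$, where $J$ is binomial $(n-1,q(x))$. The classical identity $\E(1+J)^{-1}=(1-(1-q)^n)/(nq)$ gives
\begin{equation}\label{box}
Q_{\alpha^{-2}}=\frac1{\bar f}-\frac{(1-q)^n}{\bar f}+\E F(J),\qquad F(j)=\alpha^{-2}\Big(\frac{1+j}{mV}\Big)-\frac{mV}{1+j}.
\end{equation}
Here $|F|\le Cm$, and $F(j)=0$ for $j\ge t_0c^2mV$. The $k$-th derivative of $\E F(J)$ in $q$ is $(n-1)\cdots(n-k)$ times the expectation of the $k$-th forward difference of $F$ at a binomial $(n-1-k,q)$ variable. Also $n|D_vq|\le Cm$ for $|v|\le2$. Hence the derivatives of order at most two of $\E F(J)$ at $x=t$ are bounded by
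\[
Cm^3\,\PP\big({\rm Bin}(n-3,q(t))\le t_0c^2mV\big).
\]
Since $nq(t)/(mV)\to\theta>t_0c^2$, Chernoff's inequality shows that this is $O(e^{-\gamma m})$ for some $\gamma>0$. The corresponding derivatives of $(1-q)^n/\bar f$ are at most $Cm^2e^{-(n-2)q(t)}$, which is also exponentially small. Finally, $f/\bar f=1-\frac12\tau_Gh_1^2\Delta f/f+o(h_1^2)$ in $C^2$ near $t$. Inserting (\ref{box}) in (\ref{rays}) proves (iii).
\end{proof}

\section{Variance of the true estimator}\label{VAR}

We return to assumptions (A1)--(A4) alone. Let $\beta=\theta\alpha'(\theta)/\alpha(\theta)$, which equals $1/2$ when $\theta>t_0c^2$. For $0\le\lambda<\infty$ define
\begin{equation}\label{sigma}
\sigma_t^2(\lambda)=\theta\alpha^d(\theta)\int\Big[K(z)+\beta\int L\big(z-\lambda\alpha(\theta)s\big)G(s)\,ds\Big]^2dz,
\end{equation}
and put $\sigma_t^2(\infty)=\theta\alpha^d(\theta)\mu_K$. Since $\int KL=d\mu_K/2$, the value $\sigma_t^2(0)$ is the variance found in \cite{NS}. The value $\sigma_t^2(\infty)$ is that of the ideal estimator.

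For $0<\kappa<\infty$, let $\Pi$ be a Poisson process on $\R^d$ with constant intensity $\kappa\theta$, and let $\Gamma_s=\kappa^{-1}[G(0)+\sum_{w\in\Pi}G(s-w)]$. Define
\begin{align}
s_t^2(\kappa)={}&\theta\int\E\Psi^2(z,\Gamma_0)\,dz\label{skappa}\\
&+\kappa\theta^2\iint\Big\{\E\Big[\Psi\Big(z,\Gamma_0+\frac{G(s)}\kappa\Big)\Psi\Big(z,\Gamma_s+\frac{G(s)}\kappa\Big)\Big]-\big[\E\Psi(z,\Gamma_0)\big]^2\Big\}\,ds\,dz .\notag
\end{align}
Both integrands are bounded and have bounded support. Expressions of this form are familiar for local functionals of point processes; see Penrose \cite{Penrose}.

\begin{proposition}\label{var}
Suppose that $N\to\infty$.

{\rm(i)} If $m\to\infty$ and $h_1/h_2\to\lambda\in[0,\infty]$, then $nh_2^d\Var\hat f(t)\to\sigma_t^2(\lambda)$.

{\rm(ii)} If $m\to\kappa\in(0,\infty)$, then $nh_2^d\Var\hat f(t)\to s_t^2(\kappa)$.

{\rm(iii)} If $m\to0$, then $nh_2^dm^{d/2}\Var\hat f(t)\to\theta\,G(0)^{d/2}\mu_K$.

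\noindent All these limits are strictly positive.
\end{proposition}

\begin{proof}
Let $\pi(x)=\E S_x(\X_{n-1})$, and let $S=\sum_{I\subset\{1,\dots,n\}}H_I$ be the Hoeffding decomposition. Then $H_{\{i\}}=\pi(X_i)-\E\pi(X)$. Consider the mixed second difference of $S$ obtained by replacing $X_1$ and $X_2$ with independent copies. Its second moment is $4\sum_{I\supset\{1,2\}}\E H_I^2$, and it is a signed sum of four terms of the form $S_{x,x'}(X_3,\dots,X_n)$. By symmetry and Lemma \ref{env},
\begin{equation}\label{hajek}
0\le\Var S-n\Var\pi(X)=\sum_{|I|\ge2}\E H_I^2\le Cn^2\E e_2^2(X,X')\le CNm/M^2 .
\end{equation}
Also $|\E\pi(X)|\le CN/n$, so that $n(\E\pi(X))^2\le CN\ell^d=o(N)$. Therefore
\begin{equation}\label{lowervar}
N\Var\hat f(t)=\frac{\Var S}N\ge\frac nN\E\pi^2(X)+o(1),
\end{equation}
with equality in cases (i) and (iii), where $m/M^2\to0$.

Write $\pi=\pi_1+\pi_2$ according to the two terms of (\ref{first}). With $x=t-h_2z$, $w=x+h_1s$ and $z'=z-(h_1/h_2)s$,
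\begin{align}
\pi_1(x)&=\rho^d\,\E\Psi(z,Y_1(x)),\label{pi1}\\
\pi_2(x)&=\rho^d\,\frac{n-1}n\,m\int f(w)\,\E\Big[\Psi\Big(z',Y_2(w)+\frac{G(s)}m\Big)-\Psi(z',Y_2(w))\Big]ds .\label{pi2}
\end{align}
By (\ref{psibd}), $|\pi_1|\le C\one_B$ and $|\pi_2|\le CM^{-1}\min(m,N)\one_{B^+}$. Recall that $n\PP(X\in B^+)\le C(N+m)$. It follows that
\begin{equation}\label{pi2small}
n\E\pi_2^2(X)=o(N)\qquad\text{if }m\to0\text{ or }m/N\to\infty .
\end{equation}

(i) Here $\rho=1$ and $N=nh_2^d$ for large $n$. If $\lambda<\infty$, the functions $z\mapsto\pi(t-h_2z)$ are uniformly bounded and supported in a fixed ball. By (\ref{Ycons}), (\ref{pi1}) and (\ref{pi2}), they converge pointwise to
\[
\Psi(z,\theta)+\theta\int G(s)\,\partial_y\Psi(z-\lambda s,\theta)\,ds .
\]
Dominated convergence and (\ref{Psi}) give $n\E\pi^2(X)/N\to\sigma_t^2(\lambda)$. The limit function has integral one, so $\sigma_t^2(\lambda)>0$. If $\lambda=\infty$, then $m/N\to\infty$. By (\ref{pi2small}) only $\pi_1$ contributes, and the limit is $\theta\int\Psi^2(z,\theta)\,dz=\sigma_t^2(\infty)$.

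(iii) Again only $\pi_1$ contributes. For large $n$ we have $a(y)=\sqrt y$ on $[G(0),\infty)$. For $x\in B$, we have $y(x;\X_{n-1})=G(0)$ outside an event of probability $O(m)$, and all moments of $y(x;\X_{n-1})$ are bounded. Hence $\pi_1(t-\ell z)\to G(0)^{d/2}K(G(0)^{1/2}z)$, and dominated convergence gives the result.

(ii) Here $N$ is of order $nh_2^d$, and $h_1/h_2\to0$. Put $\Xi_i=\Psi((t-X_i)/h_2,\tilde f(X_i))$. Then
\[
\Var\big(nh_2^d\hat f(t)\big)=n\E\Xi_1^2+n(n-1)\E\Xi_1\Xi_2-n^2(\E\Xi_1)^2 .
\]
Condition on $X_1=x\in B$, or on $X_1=x\in B$ and $X_2=x'\in B$. Each of $\Xi_1$, $\Xi_1^2$ and $\Xi_1\Xi_2$ then depends only on the other observations in a union of at most two balls of radius $Rh_1$. It is bounded by $C(1+k)^d$ when there are $k$ such observations. The union has probability $q\le C/n$, and for $j=1,2$ and all $k\ge0$,
\begin{equation}\label{poisson}
\Big|\PP\big({\rm Bin}(n-j,q)=k\big)-e^{-nq}\frac{(nq)^k}{k!}\Big|\le\frac{C(1+k)^2}n\,\frac{(nq)^k}{k!}.
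\end{equation}
For $k>n-j$ this is trivial. For $k\le n-j$ it follows from
\[
\Big|\prod_{i<k}\Big(1-\frac{i+j}n\Big)-1\Big|\le\frac{k(k+2)}n,\qquad|(1-q)^{n-j-k}-e^{-nq}|\le(j+k)q+nq^2 .
\]
Given their number, the points of a binomial or a Poisson process in a set are i.i.d. So replacing the other observations by a Poisson process $\Pi_n$ with intensity $nf$ changes each of the three conditional expectations by $O(1/n)$, uniformly in $x,x'\in B$.

Let $\zeta(x)=\rho^{-d}\psi(x,y(x;\Pi_n))$ and $\zeta(x|x')=\rho^{-d}\psi(x,y(x;\Pi_n+x'))$. Since $\PP(X\in B)\le Ch_2^d$, we obtain
\begin{align*}
\Var\big(nh_2^d\hat f(t)\big)={}&n\int\E\zeta^2(x)f(x)\,dx+O(nh_2^{2d}+h_2^d)\\
&+n^2\iint\big\{\E[\zeta(x|x')\zeta(x'|x)]-\E\zeta(x)\E\zeta(x')\big\}f(x)f(x')\,dx\,dx' .
\end{align*}
The error term is $o(nh_2^d)$. By independence, the last integrand vanishes for $\|x-x'\|>2Rh_1$. Substitute $x=t-h_2z$ and $x'=x+h_1s$. On $B(0,3R)$, the process $(\Pi_n-x)/h_1$ has intensity $mf(x+h_1\,\cdot\,)$, which tends uniformly to $\kappa\theta$. It therefore converges there to $\Pi$ in total variation, and all moments of its number of points are bounded. Dominated convergence gives (\ref{skappa}).

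The same argument shows that
\begin{equation}\label{Ygamma}
Y_k(x_n)\xrightarrow{D}\Gamma_0,\quad\text{with all moments bounded, if }x_n\to t,\ k=1,2.
\end{equation}
By (\ref{pi1}) and (\ref{pi2}), $\rho^{-d}\pi(t-h_2z)$ then converges pointwise to
\[
\E\Psi(z,\Gamma_0)+\kappa\theta\int\E\big[\Psi(z,\Gamma_0+G(s)/\kappa)-\Psi(z,\Gamma_0)\big]ds .
\]
By (\ref{Psi}) this function of $z$ has integral one. Now (\ref{lowervar}) and Fatou's lemma give $s_t^2(\kappa)>0$.
\end{proof}

Every sequence of triples $(n,h_1,h_2)$ with $h_1,h_2\to0$ and $N\to\infty$ has a subsequence of one of these three types, and the proof applies along subsequences. Arguing by contradiction, we find $\varepsilon>0$ such that
\begin{equation}\label{uniformvar}
\varepsilon N\le\Var S\le N/\varepsilon\qquad\text{whenever }\max(h_1,h_2,1/N)\le\varepsilon .
\end{equation}
As always, $m\ge1$ is understood if $G(0)=0$.

\section{Central limit theorem}\label{CLT}

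\subsection{Central limit theorem with centering at the mean}

For a random variable $W$, let $d_K(W)=\sup_z|\PP(W\le z)-\Phi(z)|$, where $\Phi$ is the standard normal distribution function. Let $(X_1',\dots,X_n')$ be an independent copy of the sample, and set
\begin{align*}
A_j&=S(X_1,\dots,X_n)-S(X_1,\dots,X_{j-1},X_j',X_{j+1},\dots,X_n),\\
\tilde A_j&=S(X_1',\dots,X_{j-1}',X_j,\dots,X_n)-S(X_1',\dots,X_j',X_{j+1},\dots,X_n),\\
T&=\frac12\sum_{j=1}^nA_j\tilde A_j,\qquad T^*=\sum_{j=1}^nA_j|\tilde A_j| .
\end{align*}
The next lemma is not new. It combines the covariance identity of Chatterjee \cite{Chatterjee} with the monotonicity argument of Shao and Zhang \cite{SZ19,SZ25}; see also \cite{LRP}. We include a proof of the form that we need.

\begin{lemma}\label{stein}
If $\Var S>0$ and $W=(S-\E S)/\sqrt{\Var S}$, then
\[
d_K(W)\le\frac{\sqrt{\Var T}+2\sqrt{\Var T^*}}{\Var S}.
\]
\end{lemma}

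\begin{proof}
The argument applies to any bounded function of the sample, so we may normalize and take $S=W$. Exchanging $X_j$ and $X_j'$ exchanges $W$ and $W-A_j$, and changes the signs of $A_j$ and $\tilde A_j$. Also, $\sum_j\tilde A_j$ is $W$ minus an independent copy of $W$. Hence, for Lipschitz $g$,
\[
\E Wg(W)=\sum_j\E\tilde A_jg(W)=\frac12\sum_j\E\tilde A_j\big[g(W)-g(W-A_j)\big].
\]
In particular $\E T=1$. The same exchange gives $\E T^*=0$.

Let $g$ be the bounded solution of $g'(w)-wg(w)=\one\{w\le z\}-\Phi(z)$. By \cite[Lemma 2.3]{CGS}, $|g'|\le1$, and $g_1(w)=wg(w)$ is non-decreasing with $|g_1|\le1$. With $g_2(w)=\one\{w>z\}$, the function $g'-g_1+g_2$ is constant. We have
\[
\PP(W\le z)-\Phi(z)=\E g'(W)(1-T)+\frac12\sum_j\E\tilde A_j\int_0^{A_j}\big[g'(W)-g'(W-s)\big]ds .
\]
For $i=1,2$, monotonicity gives
\[
0\le\int_0^{A_j}\big[g_i(W)-g_i(W-s)\big]ds\le A_j\big[g_i(W)-g_i(W-A_j)\big].
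\]
So the contribution of $g_i$ to the last sum is at most, in absolute value,
\[
\frac12\sum_j\E|\tilde A_j|A_j\big[g_i(W)-g_i(W-A_j)\big]=\E g_i(W)T^*\le\E|T^*|,
\]
where the equality uses the exchange once more. Thus $d_K(W)\le\E|1-T|+2\E|T^*|$.
\end{proof}

\begin{theorem}\label{main}
Assume {\rm(A1)--(A4)}. Let $N$ be as in (\ref{N}), and let
\[
W=\frac{\hat f(t)-\E\hat f(t)}{\sqrt{\Var\hat f(t)}}.
\]

{\rm(i)} There are $\varepsilon>0$ and $C<\infty$, depending only on $f,t,K,G,p$ and $c$, such that
\[
\sup_z|\PP(W\le z)-\Phi(z)|\le\frac C{\sqrt N}\qquad\text{whenever }\max(h_1,h_2,1/N)\le\varepsilon .
\]

{\rm(ii)} There exist constants $u_n\in\R$ and $w_n>0$ with $(\hat f(t)-u_n)/w_n\xrightarrow{D}\mathcal N(0,1)$ if and only if $N\to\infty$. In that case $W\xrightarrow{D}\mathcal N(0,1)$.

{\rm(iii)} If $nh_2^d\to\infty$ and $h_1/h_2\to\infty$, then $\liminf\sqrt N\,d_K(W)>0$.
\end{theorem}

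\begin{proof}
(i) By Lemma \ref{stein} and (\ref{uniformvar}), it suffices to prove that $\Var T+\Var T^*\le CN$. Let $P_j$ stand for either $A_j\tilde A_j$ or $A_j|\tilde A_j|$. This is a function of the independent pairs $\xi_k=(X_k,X_k')$. A superscript $(k)$ will mean that $\xi_k$ is replaced by an independent copy $\xi_k^*$. By the Efron--Stein inequality \cite{ES,Steele},
\begin{equation}\label{es}
\Var\sum_jP_j\le\sum_k\Big\{\E\big(P_k-P_k^{(k)}\big)^2+\E\Big[\sum_{j\ne k}\big(P_j-P_j^{(k)}\big)\Big]^2\Big\}.
\end{equation}
Both $A_j$ and $\tilde A_j$ have the form $S_{X_j}(\X)-S_{X_j'}(\X)$, where $\X$ contains one point from each pair other than $\xi_j$. Conditioning on $\xi_k$ and using Lemma \ref{env}, we get
\[
\E\big(P_k-P_k^{(k)}\big)^2\le4\E P_k^2\le C\E e_1^4(X)\le CN/n .
\]

For $j\ne k$,
\[
|P_j-P_j^{(k)}|\le|A_j-A_j^{(k)}|\,|\tilde A_j|+|A_j^{(k)}|\,|\tilde A_j-\tilde A_j^{(k)}| .
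\]
Each of $A_j-A_j^{(k)}$ and $\tilde A_j-\tilde A_j^{(k)}$ is a signed sum of four terms $S_{x,x'}(\X)$. In these terms $x$ is a point of $\xi_j$, $x'$ is a point of $\xi_k$ or $\xi_k^*$, and $\X$ contains one point from each of the other pairs. Put
\[
V_{jk}=\sum_{x\in\xi_j}\ \sum_{x'\in\xi_k\cup\xi_k^*}e_2(x,x').
\]
Fix $i,j\ne k$, possibly equal, and condition on $\xi_i,\xi_j,\xi_k,\xi_k^*$. Every family $\X$ that occurs then consists of independent points with density $f$ and at most two deterministic points. By (\ref{env1}), H\"older's inequality and $e_1\le2$, the conditional $L^2$ norms of $P_j-P_j^{(k)}$ and $P_i-P_i^{(k)}$ are at most $CV_{jk}$ and $CV_{ik}$. For $i\neq j$, the variables $V_{ik}$ and $V_{jk}$ are independent given $\xi_k,\xi_k^*$. Using (\ref{env2}), we find
\begin{align*}
\E\Big[\sum_{j\ne k}\big(P_j-P_j^{(k)}\big)\Big]^2&\le C\sum_{i,j\ne k}\E V_{ik}V_{jk}\\
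&\le Cn\E e_2^2(X,X')+C\E\big(n\E[e_2(X,X')\mid X']\big)^2\le CN/n .
\end{align*}
So the right side of (\ref{es}) is at most $CN$, and (i) is proved.

(ii) Sufficiency follows from (i). Suppose that $N$ is bounded along a subsequence. The estimator vanishes when no observation falls in $B$, so
\[
\PP(\hat f(t)=0)\ge(1-CN/n)^n .
\]
This is bounded away from zero along the subsequence. Every affine function of $\hat f(t)$ then has an atom of mass bounded below, which rules out convergence to a continuous law.

(iii) Here $N=nh_2^d$ for large $n$, and $m/N\to\infty$. Let $W_0$ be the standardized version of $\sum_i\pi(X_i)$. By (\ref{hajek}) and (\ref{uniformvar}),
\[
\|W-W_0\|_2\le Cm^{-1/2}=o(N^{-1/2}).
\]
Since $\pi_2$ is bounded, (\ref{pi2small}) gives $n\E|\pi_2(X)|^3=o(N)$. Also $\E\pi(X)=O(N/n)$. Hence
\[
\frac nN\,\E\big(\pi(X)-\E\pi(X)\big)^3\to\theta\int\Psi^3(z,\theta)\,dz>0 .
\]
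So $\varkappa_n=\E W_0^3$ is such that $\sqrt N\varkappa_n$ has a finite positive limit. The i.i.d.\ summands of $W_0$ are bounded by $CN^{-1/2}$, so the sum of their fourth moments is $O(1/N)$. Expanding the logarithm of the characteristic function of $W_0$, we obtain, uniformly in $1\le s\le2$,
\[
\E\sin(sW)=\E\sin(sW_0)+o(N^{-1/2})=-\tfrac16\varkappa_ns^3e^{-s^2/2}+o(N^{-1/2}).
\]
Let $\vartheta$ be a smooth probability density supported in $[1,2]$, and let $g(w)=\int\vartheta(s)\sin(sw)\,ds$. Then $\liminf\sqrt N|\E g(W)|>0$. On the other hand, $g$ is an odd Schwartz function, so $\int g\,d\Phi=0$ and $|\E g(W)|\le d_K(W)\int|g'|$.
\end{proof}

Theorem \ref{main} and Proposition \ref{var} give an explicit limit in each regime. For example, if $nh_1^d\to\infty$, $nh_2^d\to\infty$ and $h_1/h_2\to\lambda\in[0,\infty]$, then
\begin{equation}\label{cltmean}
\sqrt{nh_2^d}\,[\hat f(t)-\E\hat f(t)]\xrightarrow{D}\mathcal N\big(0,\sigma_t^2(\lambda)\big).
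\end{equation}
This requires no derivatives of $f$, and $t$ may lie in the region where the clipping is active.

\subsection{Central limit theorem with centering at the density}

\begin{theorem}\label{centered}
Assume {\rm(A1)--(A4)}. Let $f$ be four times continuously differentiable near $t$, with $f(t)>t_0c^2$. Suppose that $nh_1^d\to\infty$, $nh_2^d\to\infty$, $h_1/h_2\to\lambda\in[0,\infty]$ and
\[
\sqrt{nh_2^d}\,\Big(h_2^4,\ h_1^2h_2^2,\ \frac{h_2^2}{nh_1^d}\Big)\to(\gamma_0,\gamma_1,\gamma_2)\in[0,\infty)^3 .
\]
Then
\[
\sqrt{nh_2^d}\,[\hat f(t)-f(t)]\xrightarrow{D}\mathcal N\big(\gamma_0b_0+\gamma_1b_1+\gamma_2b_2,\ \sigma_t^2(\lambda)\big).
\]
If $G$ is the normalized indicator of a ball centered at $0$, the condition on the third coordinate may be replaced by $nh_1^d/\log n\to\infty$, and the limiting mean is $\gamma_0b_0+\gamma_1b_1$.
\end{theorem}

\begin{proof}
Combine (\ref{cltmean}) with Proposition \ref{bias}(ii). For the last statement, use Proposition \ref{bias}(iii) and the fact that $\sqrt n\,e^{-\gamma m}\to0$.
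\end{proof}

We can now determine the exact range of validity of (\ref{NSlimit}). The condition on $G$ in the next theorem holds for every continuous kernel with its maximum at the origin, because then $\mu_G<G(0)$.

\begin{theorem}\label{range}
Assume {\rm(A1)}, {\rm(A2)} and $0<G(0)\ne\mu_G$. Let $h_2=c_2n^{-1/(8+d)}$ with $c_2>0$, and let $h_1\to0$. Then (\ref{NSlimit}) holds for every $f\in\mathcal P_4$ and every $t$ with $f(t)>t_0c^2$ if and only if
\[
h_1/h_2\to0\qquad\text{and}\qquad nh_1^dh_2^2\to\infty .
\]
\end{theorem}

\begin{proof}
We have $\sqrt{nh_2^d}\,h_2^4=c_2^{(d+8)/2}$. So sufficiency is Theorem \ref{centered} with $\lambda=\gamma_1=\gamma_2=0$.

Conversely, suppose that (\ref{NSlimit}) holds for all such $f$ and $t$. By Theorem \ref{main}(ii), $N\to\infty$ and $W\xrightarrow{D}\mathcal N(0,1)$. The convergence of types theorem then gives, for all such $f$ and $t$,
\begin{equation}\label{types}
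nh_2^d\Var\hat f(t)\to\sigma_t^2(0),\qquad h_2^{-4}\big[\E\hat f(t)-f(t)\big]\to b_0 .
\end{equation}
Let $\iota$ be the sign of $G(0)-\mu_G$. For each $\theta>t_0c^2$ there is a smooth compactly supported density with
\[
f(x)=\theta+\iota\|x-t\|^2\qquad\text{near }t.
\]
For this density, $\Delta(1/f)(t)=-2d\iota/\theta^2$ and $\Delta(\Delta f/f)(t)=-4d^2/\theta^2$. Hence $b_1>0$ and $b_2>0$.

Assume that (\ref{sharp}) fails. Pass to a subsequence along which $\omega_n=(h_1/h_2)^2+1/(mh_2^2)$ is bounded away from zero and $m\to\kappa\in[0,\infty]$. In each of the three possible cases we contradict (\ref{types}).

If $\kappa=0$, then $nh_2^d\Var\hat f(t)\to\infty$ by Proposition \ref{var}(iii).

If $\kappa=\infty$, Proposition \ref{bias}(ii) gives
\[
h_2^{-4}\big[\E\hat f(t)-f(t)\big]-b_0\ge\min(b_1,b_2)\,\omega_n+o(1+\omega_n).
\]
The right side has a positive lower limit.

If $0<\kappa<\infty$, consider $\Theta(\theta)=\theta\,\E\alpha^{-2}(\Gamma_0)$ as a function of $\theta$, where $\Pi$ has intensity $\kappa\theta$. Let $V$ be the volume of $B(0,R)$. Conditioning on the number of points of $\Pi$ in this ball gives
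\[
\Theta(\theta)=\theta e^{-\kappa\theta V}\sum_{k\ge0}\frac{(\kappa\theta V)^k}{k!}\,q_k,
\]
with constants $0<q_k\le c^{-2}$ that do not depend on $\theta$. So $\Theta$ is entire, vanishes at $0$, and is positive on $(0,\infty)$. It is therefore not constant on any interval, and we may choose $\theta>t_0c^2$ with $\Theta'(\theta)\ne0$. By (\ref{Ygamma}), applied at each point near $t$, the functions $fQ_{\alpha^{-2}}$ converge pointwise to $\Theta\circ f$ near $t$. They are bounded in $C^4$ by Lemma \ref{smooth}(i), so the convergence holds in $C^2$ by the Arzel\`a--Ascoli theorem. Since $\nabla f(t)=0$, Proposition \ref{bias}(i) yields
\[
h_2^{-2}\big[\E\hat f(t)-f(t)\big]\to\frac{\tau_K}2\Delta(\Theta\circ f)(t)=\tau_K\,d\,\iota\,\Theta'(\theta)\ne0 .
\]
This also contradicts (\ref{types}).
\end{proof}

\section{Choice of the pilot bandwidth}\label{choice}

Take $h_2=c_2n^{-1/(8+d)}$ and $h_1=n^{-a}$ with $a>0$. The table lists the ranges of $a$ covered by each result.

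\begin{center}
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{l|c|c}
Statement & General $d$ & $d=1$\\ \hline
(\ref{NSlimit}) as proved in \cite{NS} & $\frac1{8+d}<a<\frac{4+d}{d(8+d)}$ & $\frac19<a<\frac59$\\
(\ref{NSlimit}) with $0<G(0)\ne\mu_G$ (exact) & $\frac1{8+d}<a<\frac{6+d}{d(8+d)}$ & $\frac19<a<\frac79$\\
(\ref{NSlimit}) with a uniform pilot kernel & $\frac1{8+d}<a<\frac1d$ & $\frac19<a<1$\\
Asymptotic normality, $G(0)>0$ (exact) & $0<a<\frac1d+\frac{16}{d^2(8+d)}$ & $0<a<\frac{25}9$
\end{tabular}
\end{center}

The choice $h_1=\lambda h_2$, with $0<\lambda<\infty$ fixed, lies outside the first three ranges. By Theorem \ref{centered} it keeps the rate $n^{-4/(8+d)}$, and the limit law is
\[
\mathcal N\big(c_2^{(d+8)/2}(b_0+\lambda^2b_1),\ \sigma_t^2(\lambda)\big).
\]
For unimodal $K$, this variance is strictly smaller than the one in (\ref{NSlimit}).

\begin{proposition}
Suppose that $K(u)$ is a non-increasing function of $\|u\|$ and that $f(t)>t_0c^2$. Then $\sigma_t^2(\lambda)<\sigma_t^2(0)$ for every $\lambda\in(0,\infty]$.
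\end{proposition}

\begin{proof}
Here $\beta=1/2$. Let $\xi=\lambda\alpha(\theta)U$, where $U$ has density $G$ and $\lambda<\infty$. The integral in (\ref{sigma}) equals
\[
\mu_K+\E(K*L)(\xi)+\frac14\int\big[\E L(z-\xi)\big]^2dz .
\]
At $\lambda=0$ this is $\mu_K+d\mu_K/2+\frac14\int L^2>\mu_K$, which settles the case $\lambda=\infty$. By Jensen's inequality, the last term is always at most $\frac14\int L^2$.

Let $H=K*K$. This function is radially non-increasing, because $K$ is a mixture of indicators of centered balls. The convolution of $r^dK(r\,\cdot)$ with itself is $r^dH(r\,\cdot)$, and differentiating at $r=1$ gives $2K*L=dH+u\cdot\nabla H\le dH$. By the strict Cauchy--Schwarz inequality, $H(u)<H(0)=\mu_K$ for $u\ne0$. Hence $\E(K*L)(\xi)<d\mu_K/2$ when $\lambda>0$.
\end{proof}

For example, let $d=1$ and $K(u)=\frac{15}{16}(1-u^2)^2\one\{|u|\le1\}$. Then $\int L^2=\mu_K=5/7$, so $\sigma_t^2(0)=\frac74\sigma_t^2(\infty)$. The ratio $h_1/h_2$ should therefore enter the standard error of a confidence interval for $f(t)$. Under the conditions of Theorem \ref{centered}, $\hat f(t)$ is consistent, so replacing $\theta$ by $\hat f(t)$ in the formula for $\sigma_t^2(\lambda)$ gives a consistent estimator of the limiting variance.

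\end{document}
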